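# On the Parallel Complexity of Sequential Lifting for the Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal cover of size $s$ for a knapsack constraint in $n$ variables, together with a sequence of the remaining variables, determines a facet whose coefficients are defined one after another. We ask how much of this dependence can be avoided. Suppose that $s\le n/2$ and that polynomially many processors can add, subtract and compare the data. Then, up to factors polylogarithmic in $n$, the time needed to compute the facet is $s$ for the worst sequence and $\sqrt s$ for a uniformly random one. The lower bounds are unconditional in this model, whereas the facet can be recognized in time $O(\log^2 n)$. For unrestricted parallel machines we show that the computation is P-complete even when the data are at most $n^2$, by a reduction that works for almost every sequence.

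---

Lifted minimal cover inequalities [B, HJP, W] are among the standard cutting planes of integer programming. Padberg's procedure [P] obtains them by solving one knapsack problem for each variable outside the cover. Zemel [Z] showed that the entire chain of problems can be solved in time $O(ns)$, and that lifted facets with integer coefficients can be recognized equally fast. He also noticed that his algorithm spends no more on the whole facet than it would spend on the last coefficient if all the others were supplied.

Later work on complexity has mostly relaxed the hypotheses of that theorem. Hartvigsen and Zemel [HZ] treat fractional coefficients and unspecified covers. Chen and Dai [CD] prove NP-hardness when variables may also be lifted down, and Chen and Zhu [CZ] settle the recognition of general facets. Sequence independent lifting [GNS, PVBS] computes every coefficient separately, but gives a facet only under additional conditions.

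This note asks whether exact sequential lifting has to be sequential. Each of Padberg's problems uses the answers to all earlier ones, so the definition has $n-s$ consecutive stages. How many does the computation need? We know of no earlier treatment of this question.

The closest results concern greedy maximal independent sets, of which lifting is a special case. In a graph, finding the greedy set is P-complete for a prescribed order [C], but takes only $O(\log n)$ rounds for a random order [BFS, FN]. In a general independence system, the random order method of Karp, Upfal and Wigderson [KUW] takes $O(\sqrt n)$ rounds of independence tests. Thus the bounds available for lifting are about $n$ stages for a given sequence and $\sqrt n$ for a random one.

We show that $n$ can be replaced by $s$ in both bounds, apart from logarithmic factors. For $s\le n/2$, both new bounds are optimal up to such factors among algorithms that add, subtract and compare the data on polynomially many processors. Recognition takes polylogarithmic time, so the equal cost of computing and recognizing observed in [Z] does not carry over to parallel time. We also show that, in contrast to graphs, a random order does not remove P-hardness.

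Section II gives the definitions and the main theorems, and Section III the structural facts we need. The algorithms are in Section IV and the remaining proofs in Section V. Section VI lists what is left open.

## II. Preliminaries

Let $N=\{1,\dots,n\}$, and let $a_0,a_1,\dots,a_n$ be positive integers with $a_j\le a_0$. We write $a(T)=\sum_{j\in T}a_j$, and likewise for other vectors. A set $T\subseteq N$ is *feasible* if $a(T)\le a_0$. The knapsack polytope is the convex hull of the incidence vectors of the feasible sets.

A *minimal cover* is an infeasible set all of whose proper subsets are feasible. An *instance* consists of the data $a_0,\dots,a_n$ and a minimal cover $S$. We put $s=|S|\ge2$. A *lifting* of $S$ is an inequality

$$\sum_{j\in N}\beta_jx_j\le s-1,\qquad\text{with }\beta_j=1\text{ for }j\in S. \tag{1}$$

Let $\pi$ be a sequence, that is, an ordering of $N-S$. For $j\in N-S$, let $V_j$ consist of $S$ and the predecessors of $j$ in $\pi$. Sequential lifting sets

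$$z_j=\max\{\beta(T):T\subseteq V_j,\ a(T)\le a_0-a_j\},\qquad \beta_j=s-1-z_j. \tag{2}$$

The resulting inequality, denoted $F(\pi)$, is a facet [P]. We keep the names that [Z] gives to three tasks.

- **P1:** compute $F(\pi)$ for a given $\pi$.
- **P2:** decide whether a given lifting is a facet.
- **P3:** decide whether a given lifting is valid.

We use two models of parallel computation. The *additive model* is a parallel random access machine (PRAM) with concurrent reads and two kinds of registers. Data registers hold $a_0,\dots,a_n$ and the numbers derived from them. They can be copied, added, subtracted and compared at unit cost, and cannot be inspected in any other way. Ordinary registers hold everything else, including indices, coefficients and the output. The algorithm of [Z] works in this model.

The *bit model* is the usual PRAM with the input written in binary. We denote the input length by $L$. Our algorithms carry over to it at the cost of a factor polylogarithmic in $L$. Logarithms are to base 2.

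**Theorem 1.** In the additive model, deterministic algorithms with $O(n^2s^2)$ processors achieve the following.

(i) For integer coefficients, P2 and P3 take time $O(\log^2n)$. The same bound holds for computing one coefficient of $F(\pi)$ from those that precede it, and for deciding whether a given lifting equals $F(\pi)$.

(ii) For every instance and every $\pi$, P1 takes time $O(s\log s\,\log^3n)$.

(iii) For every instance and a uniformly random $\pi$, P1 takes expected time $O(\sqrt{s\log s}\,\log^3n)$.

(iv) If $\pi$ is in order of nonincreasing weight, P1 takes time $O(q\log^2n)$, where $q$ is the largest coefficient $\beta_j$ of $F(\pi)$.

The next theorem matches (ii) and (iii).

**Theorem 2.** Let $s\ge3$ and $n\ge2s$. Consider any algorithm, possibly randomized, with $p$ processors in the additive model.

(i) There are an instance with parameters $n,s$ and a sequence $\pi$ for which the probability of producing the last coefficient of $F(\pi)$ within $s/(2\log(2p+1))$ steps is at most $\frac12+2^{-s/2}$.

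(ii) Let $m=\lfloor\sqrt{s/3}\rfloor$. There is an instance with parameters $n,s$ for which, with $\pi$ uniformly random, the probability of producing $F(\pi)$ within $m/(2\log(2p+1))$ steps is at most $2^{1-m/2}$.

Theorem 2 uses large weights, and it says nothing about machines that can read their bits. The third theorem covers small weights and such machines. The *greedy set* of a graph on the vertices $1,\dots,g$ is obtained by scanning the vertices in this order and taking each one that has no neighbor already taken. Deciding whether it contains vertex $g$ is P-complete [C, GHR].

**Theorem 3.** In the bit model:

(i) From a graph on $1,\dots,g$ one can construct, in logarithmic space, an instance with $a_0\le n^2$, a set $Z\subseteq N-S$ and an integer $c$ with the following property. For all but a fraction $2^{-g}$ of the sequences, and for every sequence of nonincreasing weight, the last member of $Z$ in the sequence receives the coefficient $c$ iff $g$ is in the greedy set.

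(ii) Deciding whether the last coefficient of $F(\pi)$ has a given value is P-complete, even for $a_0\le n^2$. Unless $\mathrm P\subseteq\mathrm{RNC}$, no algorithm with polylogarithmic time and polynomially many processors finds $F(\pi)$ for at least half the sequences of every such instance.

(iii) Let $0<\varepsilon<1$. If P1 can be done in time $s^{1-\varepsilon}\log^{O(1)}L$ with polynomially many processors, then Boolean circuits with $g$ gates of fan-in at most two can be evaluated in time $g^{1-\varepsilon}\log^{O(1)}g$ with polynomially many processors.

## III. Properties of Lifting Sequences

Let $\ell_t$ and $b_t$ be the total weights of the $t$ lightest and the $t$ heaviest members of $S$. For $j\in N-S$ put

$$\alpha_j=\max\{t:b_t\le a_j\},\qquad \gamma_j=s-1-\max\{t:\ell_t\le a_0-a_j\}.$$

**Proposition 1** [BZ; see Z, Propositions 2–5]. We have $\alpha_j\le\gamma_j\le\alpha_j+1$. If a lifting (1) is a facet, then $\alpha_j\le\beta_j\le\gamma_j$ for $j\in N-S$. Such a facet equals $F(\pi)$ for some $\pi$ iff its coefficients are integers.

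Let $J=\{j\in N-S:\gamma_j=\alpha_j+1\}$, and put $\gamma_j=1$ for $j\in S$. A *violation* is a feasible set $T\subseteq S\cup J$ with $\gamma(T)\ge s$. A set $X\subseteq J$ is *independent* if $S\cup X$ contains no violation. The empty set is independent because $S$ is infeasible. An independent set $X$ *blocks* $j\in J-X$ if $X+j$ is not independent.

The following description is essentially known [BZ, Z, NV]; see also [HR]. We include a proof for the form in which it is used.

**Proposition 2.** Start with $X=\emptyset$, scan $J$ in the order $\pi$, and add to $X$ each variable that $X$ does not block. Then $F(\pi)$ has $\beta_j=\gamma_j$ on the final set $X$, and $\beta_j=\alpha_j$ on the rest of $N-S$.

*Proof.* Let $T$ be feasible and $i\in T-S$. Then $|S-T|>\alpha_i$, since otherwise $a(S-T)\le b_{\alpha_i}\le a_i$ and so $a(S)\le a(T)\le a_0$. We may therefore replace $i$ by $\alpha_i$ members of $S-T$ without increasing the weight. It follows that the variables outside $S$ with coefficient $\alpha_i$ can be omitted from (2).

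By induction, when $j\in J$ is reached, $z_j$ is the maximum of $\gamma(T)$ over $T\subseteq S\cup X$ with $T+j$ feasible. Thus $\beta_j\ge\gamma_j$ iff $X$ does not block $j$. Proposition 1 now determines $\beta_j$, as well as the coefficients outside $J$. ∎

Every maximal independent set is produced by a sequence that lists it first. Hence the lifted facets with integer coefficients correspond exactly to the maximal independent sets.

Divide $J$ into *classes* $J_h=\{j\in J:\gamma_j=h\}$ for $1\le h\le s-1$, and put

$$k_h=\lceil s/h\rceil,\qquad \kappa=\sum_{h=1}^{s-1}k_h=O(s\log s).$$

**Lemma 1.** Let $X$ be independent and $j\in J_h-X$.

(a) If $X$ blocks $j$, then it blocks every $i\in J_h-X$ with $a_i\le a_j$.

(b) If $X$ contains $k_h$ members of $J_h$ of weight at most $a_j$, then it does not block $j$.

*Proof.* Every violation in $S\cup X+j$ contains $j$. For (a), replace $j$ by $i$ in such a violation.

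For (b), suppose there is such a violation, and let $T$ be a minimal one. Since $hk_h\ge s$, it has at most $k_h$ members in $J_h$, one of which is $j$. So one of the given $k_h$ members of $X$ lies outside $T$. Substituting it for $j$ gives a violation in $S\cup X$, a contradiction. ∎

In the algorithms and their analysis we delete from $\pi$ the variables outside $J$. This leaves a uniformly random sequence uniformly random. *Time $t$* is the moment at which $\pi_1,\dots,\pi_t$ have been scanned, and $X_t$ is the set $X$ at that moment. At time $t$, an unscanned variable $j\in J_h$ is

- *blocked* if $X_t$ blocks it;
- *safe* if $X_t$ contains $k_h$ members of $J_h$ of weight at most $a_j$;
- *open* otherwise.

By Lemma 1(b) these cases are exclusive. A blocked or safe variable keeps its status until it is scanned. Therefore the set $O_t$ of open variables can only shrink as $t$ grows.

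## IV. The Algorithms

Sorting the weights and computing $\ell_t,b_t,\alpha_j,\gamma_j$ and the classes takes time $O(\log n)$ with $O(n^2)$ processors. We assume that this has been done.

### IV.1. The Tasks P2 and P3: Recognition

We use the familiar method of merging knapsack tables along a tree (see, e.g., [PR]). For a set $U$ with nonnegative integer coefficients $\beta$, let

$$A_U(z)=\min\{a(T):T\subseteq U,\ \beta(T)\ge z\},\qquad z=0,\dots,s,$$

where an empty minimum is $\infty$. For disjoint $U$ and $V$,

$$A_{U\cup V}(z)=\min_{0\le y\le z}\bigl(A_U(y)+A_V(z-y)\bigr).$$

One merge takes time $O(\log s)$ on $O(s^2)$ processors. A balanced tree of merges gives $A_U$ in time $O(\log^2n)$ on $O(ns^2)$ processors.

For P3, replace negative coefficients by zero, which does not affect validity, and test whether $A_N(s)>a_0$. The same test on $S\cup X$, with coefficients $\gamma$, decides whether $X$ is independent.

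For P2, check that $\beta_j\in\{\alpha_j,\gamma_j\}$ on $N-S$. Then check, by $O(n)$ simultaneous independence tests, that $\{j\in J:\beta_j=\gamma_j\}$ is maximal independent.

Finally, one table solves one problem (2), and all the equations (2) can be checked at once. This proves Theorem 1(i).

### IV.2. The Task P1: Guessing and Correcting

The algorithm guesses all remaining decisions, checks them simultaneously, and advances to the first wrong one. Schemes of this kind appear in [KUW] and [AGR]. Our task is to guess so that the number of corrections depends only logarithmically on $n$.

**Algorithm Guess**

*Input:* an instance, a sequence $\pi$ of $J$, and a guessing rule.

*Output:* the set $X$ of Proposition 2.

Begin Guess

Set $\tau=0$ and $X=\emptyset$. Repeat the following round.

1. Classify the unscanned variables as blocked, safe or open at time $\tau$.
2. Use the rule to choose a set $G$ of unscanned variables.
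3. For all $t>\tau$ in parallel, put $Y_t=X\cup(G\cap\{\pi_1,\dots,\pi_{t-1}\})$ and test whether $Y_t+\pi_t$ is independent. Call $t$ *consistent* if the test succeeds and $\pi_t\in G$, or if it fails and $\pi_t\notin G$.
4. If all $t>\tau$ are consistent, output $X\cup G$ and stop.
5. Otherwise let $t$ be the first inconsistent position; we say that an *error* occurs at $\pi_t$. Set $X=Y_t+\pi_t$ if this set is independent, and $X=Y_t$ if not. Set $\tau=t$.

End Guess.

Suppose that $X=X_\tau$ when a round begins. By induction on $t$, we have $Y_t=X_{t-1}$ as long as the positions before $t$ are consistent. The algorithm is therefore correct under any rule. The number of rounds is one more than the number of errors.

We use two rules.

**Optimistic rule.** $G$ consists of all safe and all open variables.

**Halving rule.** For each class keep a set $W_h$, initially $O_0\cap J_h$. If $|O_\tau\cap J_h|\le|W_h|/2$, first reset $W_h$ to $O_\tau\cap J_h$. Let $W_h^-$ consist of the $\lfloor|W_h|/2\rfloor$ lightest members of $W_h$, with ties broken by index, and let $W_h^+$ be the rest. Then $G$ consists of the safe variables and the open variables that lie in some $W_h^+$.

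The second rule is in the spirit of the halving strategy of mistake-bound learning [L]. With either rule, a round consists of $O(n)$ independence tests and some sorting and counting. It takes time $O(\log^2n)$ on $O(n^2s^2)$ processors. Parts (ii)–(iv) of Theorem 1 are thus consequences of the following bounds.

**Theorem 4.**

(a) The halving rule makes at most $\kappa(1+\log n)$ errors on any sequence.

(b) On a uniformly random sequence, the optimistic rule makes at most $1+5\sqrt\kappa\log n$ errors in expectation.

(c) On a sequence of nonincreasing weight, the optimistic rule makes at most one error in each class.

For Theorem 1(iv), note that $\gamma_j\le\beta_j+1$, so at most $q+1$ classes are nonempty.

## V. Proofs of Theorems 2, 3 and 4

### V.1. The Number of Errors

**Proof of Theorem 4(a).** The guess is right for every variable that is blocked or safe at the start of the round. So an error in class $h$ occurs at some open $j\in W_h$. Consider a period during which $W_h$ is not reset.

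Suppose $j\in W_h^+$. Then $j$ was in $G$ but turned out to be blocked. By Lemma 1(a), all unscanned members of $W_h^-$ are now blocked. The class has at most $|W_h^+|-1\le|W_h|/2$ open variables left, and the period ends.

Suppose $j\in W_h^-$. Then $j$ was not in $G$ but has entered $X$. After $k_h$ such errors, all unscanned members of $W_h^+$ are safe. The class then has at most $|W_h^-|\le|W_h|/2$ open variables left, and again the period ends.

Each period therefore contains at most $k_h$ errors in class $h$. There are at most $1+\log n$ periods with $W_h\ne\emptyset$. Summing over $h$ gives the bound. ∎

**Proof of Theorem 4(b).** Given $\pi_1,\dots,\pi_t$, the variable $\pi_{t+1}$ is uniform among the unscanned ones. All the sets associated below with time $t$ are determined by $\pi_1,\dots,\pi_t$.

Let $R$ be the number of times $t$ with $\pi_{t+1}\in O_t$. We first show that

$$\mathbb E[R]\le6\kappa\log n. \tag{3}$$

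Fix a class $h$. For the analysis only, keep a set $W$, initially $O_0\cap J_h$. Reset it to $O_t\cap J_h$ at every time $t$ at which $|O_t\cap J_h|\le\frac23|W|$. Let $Q$ consist of the $\lceil\frac23|W|\rceil$ lightest members of $W$.

After any reset due at time $t$, either $O_t\cap J_h$ is empty or it has more than $\frac23|W|$ members, of which at most $\frac13|W|$ lie outside $Q$. So the conditional probability that $\pi_{t+1}\in O_t\cap J_h$ is at most twice the conditional probability that $\pi_{t+1}\in O_t\cap Q$.

Each event of the latter kind adds a member of $Q$ to $X$. After $k_h$ of them with the same $W$, all unscanned members of $W-Q$ are safe. At most $|Q|-1\le\frac23|W|$ variables of the class then remain open, which forces a reset. The set $W$ takes at most $1+\log_{3/2}n\le3\log n$ nonempty values. Hence class $h$ contributes at most $6k_h\log n$ to $\mathbb E[R]$, and (3) follows.

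We now use a balancing argument as in [KUW], with $R$ in place of the length of the sequence. For a time $t$, let $\tau\le t$ be the position of the latest error, or $0$ if there has been none. Let $D_t$ be the set of unscanned variables that are blocked at time $t$ but were not blocked at time $\tau$. An error occurs at $\pi_{t+1}$ iff $\pi_{t+1}\in D_t$. Since safe variables never become blocked, $D_t$ and $O_t$ are disjoint subsets of $O_\tau$.

Let $\theta=1/\sqrt{6\kappa}$. Call an error at $\pi_{t+1}$ *small* if $|D_t|\le\theta|O_t|$, and *large* otherwise. At every time, the conditional probability of a small error is at most $\theta$ times the conditional probability that $\pi_{t+1}\in O_t$. The expected number of small errors is thus at most $\theta\,\mathbb E[R]$.

At a large error we have

$$|O_\tau|\ge|D_t|+|O_t|>(1+\theta)|O_{t+1}|.$$

So the round starts with at least one open variable and divides their number by more than $1+\theta$. Since $\log(1+\theta)\ge\theta$ for $0\le\theta\le1$, there are at most $1+\theta^{-1}\log n$ large errors. By (3), the expected total is at most

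$$1+2\sqrt{6\kappa}\log n\le1+5\sqrt\kappa\log n.\qquad∎$$

**Proof of Theorem 4(c).** An error occurs at a blocked variable $j$. The later members of its class have weight at most $a_j$, so they are blocked too, by Lemma 1(a). They are guessed correctly in all later rounds. ∎

### V.2. Lower Bounds in the Additive Model

Given positive integer *sizes* $d_1,\dots,d_r$ and an integer *budget* $d_0\ge0$, *greedy packing* scans the items in a given order. It takes an item whenever the total size taken stays at most $d_0$. Lifting contains this process.

**Lemma 2.** Let $s\ge2$, $r\le s$ and $n\ge s+r$, and let $w$ be an integer larger than $d_0,d_1,\dots,d_r$. Put $a_0=sw-d_0-1$. Take $r$ *item variables* of weights $w-d_1,\dots,w-d_r$, and $n-r$ variables of weight $w$, of which $s$ form $S$. Then $S$ is a minimal cover. For every $\pi$, the variables of weight $w$ have coefficient 1 in $F(\pi)$. An item variable has coefficient 1 if greedy packing in the order $\pi$ takes it, and 0 otherwise.

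*Proof.* We have $(s-1)w\le a_0<sw$. So $S$ is a minimal cover and any $s-1$ variables are feasible. Give the variables of weight $w$ size zero. Then a set of $s$ variables is feasible iff its total size exceeds $d_0$.

Assume the assertion for the predecessors of $j$, and let $D\le d_0$ be the total size taken so far. In (2) we have $z_j\ge s-2$, by using members of $S$, and $z_j\le s-1$, by validity. Thus $\beta_j\in\{0,1\}$. Moreover, $\beta_j=0$ iff $j$ and some $s-1$ members of $V_j$ with coefficient 1 have total size above $d_0$.

This cannot happen if $j$ has size zero. If $j$ is an item, at most $s-1$ items precede it, so the largest such total is $D+d_j$. ∎

**Proof of Theorem 2.** We restrict the data to a line and count the intervals that an algorithm can distinguish. This is the one-parameter form of Mulmuley's method [M].

Let $m\ge1$. Apply Lemma 2 with $w=2^m$, with one or more copies of each of the sizes $2^{m-1},\dots,2,1$, and with $d_0\in\{0,\dots,2^m-1\}$. Only $a_0$ depends on $d_0$.

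Call $\pi$ *complete* if it has a subsequence of items with sizes $2^{m-1},\dots,2,1$, in this order. The unused budget starts below $2^m$ and never grows. If it is below $2^{i+1}$ when an item of size $2^i$ is scanned, it is below $2^i$ afterwards. For a complete sequence it therefore ends at zero, so that

$$\sum_{\text{items }j}\beta_jd_j=d_0. \tag{4}$$

Now fix $\pi$ and the random bits of the algorithm. Given the outcomes of the earlier comparisons, every data register holds a fixed affine function of $d_0$. The values of $d_0$ consistent with those outcomes form an interval. The at most $p$ comparisons of the next step divide it into at most $2p+1$ intervals, counting single points.

Consequently, after at most $m/(2\log(2p+1))$ steps, the range of $d_0$ is divided into at most $2^{m/2}$ intervals. On each of them the output, if there is one, is constant.

(i) Take $m=s$ and one copy of each size. Let $\pi$ end with the items in order of decreasing size. By (4), the last coefficient is $d_0\bmod2$. On an interval containing $k$ of the budgets, a constant answer is right for at most $(k+1)/2$ of them. The algorithm is thus right for at most $(2^s+2^{s/2})/2$ of the $2^s$ budgets. Averaging over the random bits, we find a budget for which (i) holds.

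(ii) Take $m=\lfloor\sqrt{s/3}\rfloor$ and $3m$ copies of each size, so that $r=3m^2\le s$. Generate $\pi$ by giving the variables independent uniform positions in $[0,1)$.

Regard $[0,1)$ as a circle. Walk forward from $0$ to the next item of size $2^{m-1}$, from there to the next item of size $2^{m-2}$, and so on. If the walk has length less than 1, then $\pi$ is complete. Given the earlier legs, the length $\xi$ of a leg is the minimum of $3m$ independent uniform variables. So $\Pr(\xi>x)\le e^{-3mx}$, and hence $\mathbb E[e^{3m\xi/2}]\le2$. By Markov's inequality,

$$\Pr(\pi\text{ is not complete})\le2^me^{-3m/2}\le2^{-m}.$$

For a complete $\pi$, (4) shows that different budgets give different facets. The algorithm is then right for at most one budget in each interval. If $d_0$ is uniform and independent of $\pi$, its probability of success is therefore at most $2^{-m}+2^{-m/2}\le2^{1-m/2}$. Some fixed budget satisfies the same bound. ∎

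### V.3. Lower Bounds in the Bit Model

With small weights, lifting can express the avoidance of an exact sum.

**Lemma 3.** Let $S$ consist of $s$ variables of weight $s$, and let $a_0=s(s-1)$. Let each other variable have weight $(s-1)h_j$, for an integer $h_j$ with $1\le h_j<s$. Then $S$ is a minimal cover, $J=N-S$, and $\gamma_j=h_j$. A set $X\subseteq J$ is independent iff it has no subset $T$ with $h(T)=s$.

*Proof.* The set $S$ is clearly a minimal cover. Since $\ell_t=b_t=ts$, the definitions give $\alpha_j=h_j-1$ and $\gamma_j=h_j$. For every $T\subseteq N$,

$$a(T)=(s-1)\gamma(T)+|T\cap S|.$$

So $T$ is a violation iff $\gamma(T)=s$ and $T\cap S=\emptyset$. ∎

**Proof of Theorem 3(i).** Each vertex will have many copies, and will affect its neighbors only when a prescribed number of them is in $X$. These numbers are spaced so that a random sequence almost always reaches them in the order $1,\dots,g$.

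*The instance.* Put

$$M=6(g+1)^2,\qquad C=(g+1)M,\qquad B=g^5C+1,\qquad s=3B^5.$$

For a vertex $v$ let $y_v=g+1-v$ and $c_v=\sum_{i=0}^4y_v^iB^i$. Apply Lemma 3 with the following variables outside $S$:

- for each vertex $v$, $C$ copies with $h=c_v$;
- for each edge $uv$, $C$ copies with $h=s-uMc_u-vMc_v$.

When values of vertex copies are added in base $B$, each digit sum is at most $gC\cdot g^4<B$. There are no carries, and the total is less than $B^5$. Since $vM\le C$ for all $v$, each edge value lies strictly between $2B^5$ and $s$.

All the numbers, including $n$, are polynomial in $g$, and the construction takes logarithmic space. Also $a_0<s^2\le n^2$. Let $Z$ be the set of copies of vertex $g$, and let $c=c_g$.

*The independent sets.* A set $T$ with $h(T)=s$ contains exactly one edge copy, say of $uv$. Suppose it contains $n_w$ copies of vertex $w$. Comparing digits gives

$$\sum_wn_wy_w^i=uMy_u^i+vMy_v^i,\qquad i=0,\dots,4. \tag{5}$$

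As in the proof that cyclic polytopes are neighborly [G], combine these equations using the coefficients of the polynomial $(y-y_u)^2(y-y_v)^2$. This gives

$$\sum_wn_w(y_w-y_u)^2(y_w-y_v)^2=0.$$

Hence $n_w=0$ for $w\ne u,v$. The cases $i=0,1$ of (5) then give $n_u=uM$ and $n_v=vM$. Conversely, these multiplicities and a copy of $uv$ do sum to $s$.

Call a vertex $v$ *full* in $X$ if $X$ contains at least $vM$ copies of it. We have shown that $X$ is independent iff it contains no copy of an edge whose two ends are full.

*Good sequences.* Let $t_v$ be the position in $\pi$ of the $(vM)$-th copy of $v$. Call $\pi$ *good* if $t_1<\dots<t_g$ and every edge has a copy before position $t_1$.

Run the scan of Proposition 2 on a good sequence. Before position $t_1$ no vertex is full, so nothing is rejected, and $X$ acquires a copy of every edge. From then on, a variable is rejected exactly when adding it would make two adjacent vertices full. In particular, the first $vM-1$ copies of $v$ are accepted.

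Just before position $t_v$, only vertices smaller than $v$ can be full. If one of them is a full neighbor of $v$, then this copy and all later copies of $v$ are rejected. Otherwise $v$ becomes full, and all its later copies are accepted. By induction on $v$, the vertices that become full form the greedy set. So the last copy of $g$ receives $c_g$ if $g$ is in that set, and $c_g-1$ if it is not.

A sequence of nonincreasing weight lists the edge copies first, and then the copies of $1,2,\dots,g$ in turn. It is therefore good.

*Almost all sequences are good.* Give the variables independent uniform positions in $[0,1)$, and let $\sigma_v=(v+\frac12)/(g+1)$ for $v=0,\dots,g$. The numbers of copies of $v$ before $\sigma_{v-1}$ and before $\sigma_v$ are binomial, with means $vM-M/2$ and $vM+M/2$. By Hoeffding's inequality, the $(vM)$-th copy of $v$ falls outside $(\sigma_{v-1},\sigma_v)$ with probability at most

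$$2\exp\bigl(-M^2/(2C)\bigr)=2e^{-3(g+1)}.$$

A given edge has no copy before $\sigma_0$ with probability at most $e^{-C\sigma_0}=e^{-M/2}\le e^{-3(g+1)}$. If none of these events occurs, $\pi$ is good. Their total probability is at most $(2g+g^2)e^{-3(g+1)}\le2^{-g}$. ∎

**Proof of Theorem 3(ii).** The problem is in P by [Z]. In the instance above, a sequence of nonincreasing weight ends with a member of $Z$. This gives P-completeness.

Now suppose that an algorithm as described exists. Given a graph with $g\ge2$, build the instance and run the algorithm on a random sequence. With probability at least $\frac14$, the sequence is good and the output is $F(\pi)$. Both facts can be checked in polylogarithmic time, the second by Theorem 1(i). When they hold, we learn whether $g$ is in the greedy set. A constant number of repetitions puts this P-complete problem in RNC. ∎

**Proof of Theorem 3(iii).** Karloff and Ruzzo [KR] showed that the superincreasing knapsack problem, which greedy packing solves, is P-complete. We give a reduction of that kind explicitly, because we need its size.

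At the cost of a constant factor in $g$, assume that the circuit consists of NOR gates $1,\dots,g$ in topological order, each fed by at most two distinct gates. A gate with no input is true, and this provides the input constants. Put

$$d_0=\sum_{v=1}^g2\cdot4^{g-v},\qquad d_{2v-1}=2\cdot4^{g-v}+\sum_{u:\ v\text{ feeds }u}4^{g-u},\qquad d_{2v}=4^{g-v}.$$

Scan the items in the order $1,\dots,2g$. We claim that just before item $2v-1$ the unused budget is

$$\sum_{u\ge v}(2-f_u)4^{g-u},$$

where $f_u$ is the number of true gates among $1,\dots,v-1$ that feed $u$. This holds for $v=1$. The terms with $u>v$ sum to less than $4^{g-v}$, so there are three cases.

- If $f_v=0$, gate $v$ is true. Item $2v-1$ is taken, because $f_u\le1$ for each $u$ fed by $v$. Item $2v$ is then not taken.
- If $f_v=1$, gate $v$ is false and only item $2v$ is taken.
- If $f_v=2$, gate $v$ is false and neither item is taken.

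In each case the claim passes to $v+1$. Thus item $2v-1$ is taken iff gate $v$ is true.

Lemma 2 turns this into an instance of P1 with $s=2g$, $n=4g$ and $L=O(g^2)$. The instance can be built in polylogarithmic time with polynomially many processors, and the assertion follows. ∎

## VI. Summary

In the additive model, with polynomially many processors and $s\le n/2$, the $n-s$ stages of sequential lifting can be compressed to about $s$ for an arbitrary sequence and about $\sqrt s$ for a random one. Neither bound can be improved by more than polylogarithmic factors. In the bit model, the task is P-hard even for small weights and almost all sequences.

Three questions remain.

1. Our algorithms perform much more total work than the $O(ns)$ operations of [Z]. Can time about $s$ be reached with about $n$ processors?
2. For random sequences, Theorem 3 gives P-hardness but does not identify the exponent of $s$. Is $\sqrt s$ still optimal in the bit model, assuming that circuit evaluation has no polynomial speedup?
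3. Our lower bounds concern sequences that are prescribed or drawn at random. If the algorithm may choose the sequence, can it always find some facet in polylogarithmic time? Theorem 1(iv) shows that it can when the numbers $\gamma_j$ are polylogarithmic in $n$.

## References

[AGR] Anari, N., R. Gao and A. Rubinstein, "Parallel Sampling via Counting," Proc. STOC, 2024.

[B] Balas, E., "Facets of the Knapsack Polytope," Math. Prog., 8 (1975), 146–164.

[BFS] Blelloch, G., J. Fineman and J. Shun, "Greedy Sequential Maximal Independent Set and Matching are Parallel on Average," Proc. SPAA, 2012; arXiv:1202.3205.

[BZ] Balas, E. and E. Zemel, "Facets of the Knapsack Polytope from Minimal Covers," SIAM J. Appl. Math., 34 (1978), 119–148.

[C] Cook, S. A., "A Taxonomy of Problems with Fast Parallel Algorithms," Information and Control, 64 (1985), 2–22.

[CD] Chen, W.-K. and Y.-H. Dai, "On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope," Sci. China Math., 64 (2021), 211–220.

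[CZ] Chen, R. and H. Zhu, "The Complexity of Recognizing Facets for the Knapsack Polytope," Math. Oper. Res., doi:10.1287/moor.2024.0481.

[FN] Fischer, M. and A. Noever, "Tight Analysis of Randomized Greedy MIS," arXiv:1707.05124.

[G] Gale, D., "Neighborly and Cyclic Polytopes," Proc. Sympos. Pure Math., 7 (1963), 225–232.

[GHR] Greenlaw, R., H. J. Hoover and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.

[GNS] Gu, Z., G. L. Nemhauser and M. W. P. Savelsbergh, "Sequence Independent Lifting in Mixed Integer Programming," J. Comb. Optim., 4 (2000), 109–129.

[HJP] Hammer, P. L., E. L. Johnson and U. N. Peled, "Facets of Regular 0-1 Polytopes," Math. Prog., 8 (1975), 179–206.

[HR] Hojny, C. and C. Roy, "Computational Aspects of Lifted Cover Inequalities for Knapsacks with Few Different Weights," arXiv:2412.14919.

[HZ] Hartvigsen, D. and E. Zemel, "The Complexity of Lifted Inequalities for the Knapsack Problem," Discrete Appl. Math., 39 (1992), 113–123.

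[KR] Karloff, H. J. and W. L. Ruzzo, "The Iterated Mod Problem," Information and Computation, 80 (1989), 193–204.

[KUW] Karp, R. M., E. Upfal and A. Wigderson, "The Complexity of Parallel Search," J. Comput. System Sci., 36 (1988), 225–253.

[L] Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," Machine Learning, 2 (1988), 285–318.

[M] Mulmuley, K., "Lower Bounds in a Parallel Model without Bit Operations," SIAM J. Comput., 28 (1999), 1460–1509.

[NV] Nemhauser, G. L. and P. H. Vance, "Lifted Cover Facets of the 0-1 Knapsack Polytope with GUB Constraints," Oper. Res. Lett., 16 (1994), 255–263.

[P] Padberg, M. W., "A Note on Zero-One Programming," Oper. Res., 23 (1975), 833–837.

[PR] Peters, J. G. and L. Rudolph, "Parallel Approximation Schemes for Subset Sum and Knapsack Problems," Acta Informatica, 24 (1987), 417–432.

[PVBS] Prasad, S., E. Vitercik, M.-F. Balcan and T. Sandholm, "New Sequence-Independent Lifting Techniques for Cover Inequalities and When They Induce Facets," Proc. IJCAI, 2025.

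[W] Wolsey, L. A., "Faces for a Linear Inequality in 0-1 Variables," Math. Prog., 8 (1975), 165–178.

[Z] Zemel, E., "On the Computational Complexity of Facets of the Knapsack Problem," Working Paper No. 713, Northwestern University, 1986. Published as "Easily Computable Facets of the Knapsack Polytope," Math. Oper. Res., 14 (1989), 760–764. Numbered statements refer to the working paper.
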